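\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.54cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,tcolorbox}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cx}{\mathbb{C}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ve}{\varepsilon}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\zer}{zer}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\Gr}{Gr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\title{The forward-backward-forward penalty scheme with extrapolation from the past on semialgebraic problems: asymptotic form of the iterates and exact parameter conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract:} We study the forward-backward-forward penalty scheme with extrapolation from the past for $0\in Ax+Dx+N_C(x)$, where $C=\zer B$. Without strong monotonicity, its convergence theory concerns weighted averages of the iterates. We ask what the averaging removes. For semialgebraic operators we prove that every bounded run is, up to a null sequence, a constant vector plus finitely many undamped rotations, whose angular velocities are semialgebraic functions of the penalty parameter. The constant vector is a solution under a qualification condition, and no summability of the Fitzpatrick function is needed. We deduce necessary and sufficient conditions on the step sizes and on nondecreasing penalty parameters for the iterates, and for their averages, to converge on all such problems with a nonempty bounded solution set. For steps of order $n^{-a}$, $a<1$, and penalties of order $n^b$, the averages have this property exactly when $(1-a)/b$ is irrational. The iterates have it for no power law, but they do for logarithmic parameters.

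\medskip
\noindent\textbf{Keywords:} Tseng's algorithm, penalty schemes, monotone inclusions, semialgebraic operators, ergodic convergence, minimax problems.

\noindent MSC(2020): 47H05, 65K15, 14P10, 90C25

\section{Introduction}

Penalty schemes replace a constraint by an operator whose weight grows along the iterations. We consider them for the inclusion
\begin{equation}\label{prob}
0\in Ax+Dx+N_C(x),\qquad C=\zer B\neq\emptyset,
\end{equation}
in which $A$ is maximally monotone, while $D$ and $B$ are monotone with Lipschitz constants $\eta^{-1}$ and $\mu^{-1}$. These schemes go back to \cite{AC,ACP}. Bo\c t and Csetnek \cite{BC14} gave one of Tseng's type, and Tongnoi \cite{T} combined it with extrapolation from the past (compare \cite{MT}), so that $D$ and $B$ are evaluated once per step. For step sizes $\lambda_n$ and penalty parameters $\beta_n$, the convergence theorem of \cite{T} concerns the averages
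\begin{equation}\label{avg}
z_n=\frac1{\tau_n}\sum_{k=0}^n\lambda_kx_k,\qquad \tau_n=\sum_{k=0}^n\lambda_k.
\end{equation}
Besides a bound on the steps, it assumes
\[
(H_{fitz})\begin{cases}
(i)&A+N_C\text{ is maximally monotone and \eqref{prob} has a solution};\\
(ii)&\sum_n\lambda_n\beta_n\big[\sup_{u\in C}\varphi_B(u,\tfrac p{\beta_n})-\sigma_C(\tfrac p{\beta_n})\big]<+\infty\quad\forall p\in\operatorname{ran}N_C;\\
(iii)&(\lambda_n)\in\ell^2\setminus\ell^1,
\end{cases}
\]
where $\varphi_B$ is the Fitzpatrick function of $B$ and $\sigma_C$ is the support function of $C$. The closest other results are of two kinds.
\begin{itemize}
\item Conditions of type $(ii)$ give convergence of averages for evolution equations \cite{ACC} and for recent methods for hierarchical variational inequalities \cite{DMSS,BCCH}. They give convergence without averaging when the upper level is a convex minimization problem \cite{BCH}. For a merely monotone upper level, a rotation can prevent convergence of the iterates \cite{LPS}.
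\item For a fixed maximally monotone operator, precompact orbits of the associated semigroup approach a set on which the semigroup acts isometrically and almost periodically \cite{DS}. This argument compares an orbit with its own time shifts. It does not apply to $A+D+\beta_nB$, whose variation can have a nonsummable effect.
\end{itemize}

In the inpainting experiment of \cite{T}, the iterates give a worse reconstruction than their averages. This leads to our question: \emph{what is the part of $x_n$ that the averaging removes?} We answer it for semialgebraic operators on $\R^d$, a class which contains that inpainting problem. We assume about the parameters only that
\[
(P)\qquad \sum_n\lambda_n=+\infty,\qquad (\beta_n)\text{ is nondecreasing and unbounded},\qquad \limsup_{n\to+\infty}\Big(\frac{\lambda_n\beta_n}\mu+\frac{\lambda_n}\eta\Big)<\frac12 .
\]
Although the operators may be nonlinear and $A$ may be set-valued, every bounded run satisfies
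\begin{equation}\label{form}
x_n=\bar x+\sum_{j=1}^m\re\big(e^{\ii\theta_{j,n}}v_j\big)+o(1),\qquad \theta_{j,n}=\sum_{k<n}\lambda_k\,\omega_j(\beta_k),
\end{equation}
where $v_j\in\Cx^d$, the function $\omega_j(\beta)$ has order $\beta^{-r_j}$ with $r_j$ rational, and $(\lambda_n\beta_n^{-r_j})\in\ell^2\setminus\ell^1$.

We prove \eqref{form} in Section \ref{main}. The main tool is a linear approximation of an arbitrary maximally monotone operator, with an error controlled by the dissipation of the algorithm (Lemma \ref{lin}). Its construction is modelled on John's ellipsoid \cite{John}. We also use the known idea of comparing a trajectory with a path of finite length \cite{ACo}; such paths are obtained from definability in \cite{BGV}, in the context of stochastic games. In Section \ref{exact} we show that every admissible rational exponent $r\ge0$ occurs, and we derive the exact parameter conditions. To our knowledge, both \eqref{form} and these conditions are new. Sections \ref{minimax} and \ref{convex} treat minimax problems, convex minimization and image inpainting.

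\section{Preliminaries}

We write $\Gr T$, $\dom T$, $\zer T$ and $J_T=(Id+T)^{-1}$ for the graph, domain, zero set and resolvent of an operator $T$ on a Euclidean space. Its Fitzpatrick function is $\varphi_T(x,u)=\sup_{(y,v)\in\Gr T}\{\inner xv+\inner yu-\inner yv\}$. The symbol $\preceq$ denotes the semidefinite order, and $v^*$ the conjugate transpose.

Let $T,T'$ be maximally monotone. We use the following facts from \cite[Chapter 12]{RW} and \cite[Chapter 21]{BaC}. The sum $T+T'$ is maximally monotone if $\dom T\cap\operatorname{int}\dom T'\ne\emptyset$, and so is $L^*TL$ for a surjective linear map $L$. The set $\dom T$ has nonempty interior in its affine hull. If it is bounded, then $T$ has a zero.

A set is \emph{semialgebraic} if it is a finite union of sets defined by finitely many polynomial equations and inequalities. A map or operator is semialgebraic if its graph is. We need three standard properties (see \cite{DM}).
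\begin{itemize}
\item[(S1)] Sets defined from semialgebraic sets by first-order formulas are semialgebraic. This covers infima and limits.
\item[(S2)] A semialgebraic set-valued map with nonempty values has a semialgebraic selection.
\item[(S3)] A real semialgebraic function of $\beta$ is monotone for large $\beta$. Either it vanishes for large $\beta$, or it is asymptotic to $\alpha\beta^{-r}$ with $\alpha\neq0$ and $r\in\mathbb Q$. We call $r$ its \emph{exponent}.
\end{itemize}
From now on $(P)$ is assumed. Thus $(\lambda_n\beta_n)$ is bounded and $\lambda_n\to0$. By (S3), a bounded semialgebraic map $u(\beta)$ has a limit at $+\infty$, and
\begin{equation}\label{bv}
\sum_n\|u(\beta_{n+1})-u(\beta_n)\|<+\infty .
\end{equation}
If a map is defined only for large $\beta$, such sums are taken over large $n$. The next lemma is standard (see \cite{ACP}).

\begin{lemma}\label{sum}
If $a_n,b_n\ge0$, $(\epsilon_n)\in\ell^1$ and $a_{n+1}\le a_n-b_n+\epsilon_n$, then $(a_n)$ converges and $(b_n)\in\ell^1$.
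\end{lemma}

A \emph{weight} is a positive sequence $\gamma$ with $\sum\lambda_k\gamma_k=+\infty$. The \emph{$\gamma$-means} of $(a_k)$ are $\sum_{k\le n}\lambda_k\gamma_ka_k/\sum_{k\le n}\lambda_k\gamma_k$. In particular, \eqref{avg} defines the $1$-means of $(x_k)$.

\begin{lemma}\label{means}
Let $\gamma,\gamma'$ be weights. Let $(\omega_n)$ be positive and eventually monotone with $(\lambda_n\omega_n)\in\ell^2\setminus\ell^1$, and put $\theta_n=\sum_{k<n}\lambda_k\omega_k$.
\begin{enumerate}
\item[(a)] If $\gamma'_n/\gamma_n$ is eventually nonincreasing and the $\gamma$-means of a sequence converge, then its $\gamma'$-means converge to the same limit.
\item[(b)] If $\gamma_n/\omega_n$ is bounded and eventually monotone, the $\gamma$-means of $(e^{\ii\theta_n})$ tend to $0$.
\item[(c)] The $1$-means of $(e^{\ii\theta_n})$ converge if and only if $\tau_n\omega_n\to+\infty$. The limit is then $0$.
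\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is the classical comparison theorem for weighted means \cite[Theorem 14]{Hardy}. Next, we have
\[
\lambda_k\gamma_ke^{\ii\theta_k}=\frac{\gamma_k}{\ii\omega_k}\big(e^{\ii\theta_{k+1}}-e^{\ii\theta_k}\big)+\lambda_k\gamma_k\,O(\lambda_k\omega_k).
\]
If $\gamma_k/\omega_k$ is eventually monotone, summation by parts shows that the sum over $k\le n$ is $O(1+\gamma_n/\omega_n)+o(\sum_{k\le n}\lambda_k\gamma_k)$. This proves (b) and the sufficiency in (c).

Suppose now that $\tau_n\omega_n\le\kappa$ along a subsequence and that the $1$-means converge. Then $(\omega_n)$ is eventually nonincreasing, so the limit is $0$ by (a) and (b), applied with the weight $\omega$. Since $\lambda_k\to0$, the means over the blocks $\{k:\tau_n<\tau_k\le(1+\frac1{2\kappa})\tau_n\}$ also tend to $0$. Along the subsequence, however, $0\le\theta_k-\theta_{n+1}\le\frac12$ on the block, so its mean has modulus at least $\cos\frac12$. This is a contradiction.
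\end{proof}

\section{Asymptotic form of the iterates}\label{main}

We work with the following version of the problem in \cite{BC14,T}.

\medskip
\noindent\textbf{Problem 1:} Solve \eqref{prob} on $\R^d$, where $A$, $D$ and $B$ have the properties stated there and are semialgebraic. The solution set is denoted by $Z$.

\begin{tcolorbox}[colback=white]
\textbf{Algorithm 1} (\cite{T}): Take $x_0=y_{-1}\in\R^d$. For $n\ge0$, with $F_n=D+\beta_nB$, set
\begin{align*}
y_n&=J_{\lambda_nA}\big[x_n-\lambda_nF_n(y_{n-1})\big],\\
x_{n+1}&=y_n+\lambda_n\big[F_n(y_{n-1})-F_n(y_n)\big].
\end{align*}
\end{tcolorbox}

We call $(x_n,y_n)_{n\ge0}$ a \emph{run}. With $T_\beta=A+D+\beta B$, the definition of the resolvent gives
\begin{equation}\label{rec}
x_{n+1}=x_n-\lambda_n\xi_n,\qquad \xi_n\in T_{\beta_n}y_n.
\end{equation}
The expansion \eqref{form} needs no further hypothesis. To identify $\bar x$ as a solution we use
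\[
(H_0)\begin{cases}
(i)&A+N_C\text{ is maximally monotone};\\
(ii)&\zer\big(B+N_{\overline{\dom A}}\big)\subseteq C.
\end{cases}
\]

\begin{remark}\label{qual}\
\begin{enumerate}
\item Given $(i)$, condition $(ii)$ holds if $\dom A=\R^d$, or if $B$ is the gradient of a convex function, because then $C$ is its set of minimizers and meets $\dom A$.
\item $(H_{fitz})$ implies $(H_0)$. Indeed, let $y\in\zer(B+N_{\overline{\dom A}})$, $u\in C\cap\dom A$ and $p=y-\operatorname{proj}_Cy$. Since $\inner{By}{u-y}\ge0$, we have $\varphi_B(u,p/\beta_n)\ge\inner yp/\beta_n$. The $n$-th term of the series in $(H_{fitz})$ is therefore at least $\lambda_n\|p\|^2$, which forces $p=0$. The converse fails: for $A=0$ and a nonzero skew matrix $B$, $(H_0)$ holds and $\varphi_B(0,p)=+\infty$ for all $p\neq0$.
\item Condition $(ii)$ cannot be omitted. On $\Cx$, take $A=N_\R$, $D=0$ and $Bx=\ii x$. Then $Z=\{0\}$, but every real starting point gives a constant run.
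\end{enumerate}
\end{remark}

The first lemma extends the energy estimate of \cite{T} to a moving reference point. It rests on the identity behind hybrid proximal extragradient methods \cite{SS}.

\begin{lemma}\label{track}
Let $\lambda_nF_n$ be $M$-Lipschitz for $n\ge n_0$, where $M<\frac12$. Let $u_n,w_n$ satisfy $\inner{\xi_n-w_n}{y_n-u_n}\ge0$ for $n\geq n_0$, and
\[
\Sigma_1=\sum_{n\ge n_0}\|u_{n+1}-u_n+\lambda_nw_n\|<+\infty,\qquad\Sigma_2=\sum_{n\ge n_0}\lambda_n^2\|w_n\|^2<+\infty.
\]
Put $E_n=(\|x_n-u_n\|^2+\|x_n-y_{n-1}\|^2)^{1/2}$. Then $E_n\le(E_{n_0}^2+\kappa\Sigma_2)^{1/2}+\Sigma_1$ for $n\ge n_0$, where $\kappa$ depends only on $M$. Moreover, $\|x_n-u_n\|$ converges and
\begin{equation}\label{l2}
\sum_n\big(\|x_n-y_n\|^2+\|x_{n+1}-y_n\|^2\big)<+\infty.
\end{equation}
\end{lemma}

\begin{proof}
Let $b_n=\|x_n-y_n\|^2+\|x_n-y_{n-1}\|^2$. Then $\|x_{n+1}-y_n\|^2\le M^2\|y_n-y_{n-1}\|^2\le2M^2b_n$. By \eqref{rec},
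\begin{align*}
\|x_{n+1}-u_n+\lambda_nw_n\|^2={}&\|x_n-u_n\|^2-2\lambda_n\inner{\xi_n-w_n}{y_n-u_n}\\
&+\|x_{n+1}-y_n+\lambda_nw_n\|^2-\|x_n-y_n\|^2.
\end{align*}
Choose $t>0$ with $\vartheta=2M^2(2+t)<1$, and let $\kappa=1+1/t$. Adding $\|x_{n+1}-y_n\|^2$ and using Young's inequality and the triangle inequality, we obtain
\[
E_{n+1}\le\big(E_n^2-(1-\vartheta)b_n+\kappa\lambda_n^2\|w_n\|^2\big)^{1/2}+\|u_{n+1}-u_n+\lambda_nw_n\|.
\]
The bound on $E_n$ follows by induction. After squaring, Lemma \ref{sum} shows that $(E_n)$ converges and $(b_n)\in\ell^1$. This gives the other two claims.
\end{proof}

\begin{lemma}\label{graph}
Assume $(H_0)$ and let $G=A+D+N_C$. Then $J_{T_\beta}\to J_G$ pointwise as $\beta\to+\infty$. If $Z$ is nonempty and bounded, then every run is bounded.
\end{lemma}

\begin{proof}
The operator $G$ is maximally monotone. Fix $x$ and let $u_\beta=J_{T_\beta}x$. For $(y,h)\in\Gr(A+D)$ we have
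\begin{equation}\label{res}
\inner{x-u_\beta-h}{u_\beta-y}\ge\beta\inner{Bu_\beta}{u_\beta-y}.
\end{equation}
If $y\in C$, the right-hand side is nonnegative. Hence $u_\beta$ is bounded and has a limit $\bar u\in\overline{\dom A}$. Dividing \eqref{res} by $\beta$ gives $\inner{B\bar u}{\bar u-y}\le0$ for all $y\in\dom A$, so $\bar u\in C$ by $(ii)$. For $y\in C$ and $p\in N_C(y)$, it follows from \eqref{res} that $\inner{x-\bar u-h-p}{\bar u-y}\ge0$. Maximality yields $\bar u=J_Gx$.

Now let $u\in Z$, and let $\mathbb B$ be a closed ball with center $u$ containing $Z$ in its interior. Choose a semialgebraic zero $c_\beta$ of $T_\beta+N_{\mathbb B}$. Suppose that $c_\beta$ lies on the boundary of $\mathbb B$ along a sequence $\beta\to+\infty$. Then $-t_\beta(c_\beta-u)\in T_\beta c_\beta$ with $t_\beta\ge0$. Monotonicity against the pair $(J_{T_\beta}u,u-J_{T_\beta}u)$, which tends to $(u,0)$, gives $t_\beta\to0$. Passing to the limit in $c_\beta=J_{T_\beta}(c_\beta-t_\beta(c_\beta-u))$, we find a point of $Z$ on the boundary, which is impossible. So $0\in T_\beta c_\beta$ for large $\beta$. By \eqref{bv}, Lemma \ref{track} applies with $u_n=c_{\beta_n}$ and $w_n=0$.
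\end{proof}

The following lemma is the key step, and it does not use semialgebraicity. We denote the standard basis by $e_1,\dots,e_d$.

\begin{lemma}\label{lin}
Let $T$ be maximally monotone on $\R^d$, and let $\dom T$ have nonempty interior and diameter at most $\Delta$. For every $\ve>0$ there are a point $c$, a symmetric positive definite matrix $S$, a skew matrix $K$ and vectors $w_l^\pm$ such that
\begin{equation}\label{sys}
w_l^\pm\in T(c\pm Se_l),\qquad\sum_{l=1}^d(w_l^++w_l^-)=0,\qquad \frac{w_l^+-w_l^-}2=(\ve S^{-1}+K)e_l\quad(1\le l\le d).
\end{equation}
Every solution of \eqref{sys} has the following properties, in which $(x,w)\in\Gr T$ is arbitrary and $q=\inner w{x-c}$.
\begin{enumerate}
\item[(a)] $q\ge-\ve$ and $\|Sw+(\ve S^{-1}-K)(x-c)\|\le d(q+3\ve)$.
\item[(b)] If $c',S'$ come from a solution for $\ve'\ge\ve$, then $S\preceq2dS'$ and $(c-c')(c-c')^\top\preceq4d\Delta S'$.
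\item[(c)] Suppose that $S$ has no eigenvalue in $[\sigma,2\sigma]$, where $\sigma>0$. Let $\Pi$ be its spectral projector for the eigenvalues above $2\sigma$. There is a skew matrix $\Omega=\Pi\Omega\Pi$, independent of $(x,w)$, such that
\[
\|\Pi w-\Omega(x-c)\|\le\Gamma(q+3\ve),
\]
where $\Gamma$ depends only on $d$, $\Delta$ and $\sigma$.
\end{enumerate}
\end{lemma}

\begin{proof}
On the space of pairs $(c,S)$ with $S$ symmetric, let $L_l^\pm(c,S)=c\pm Se_l$ and consider
\[
\tfrac12\sum_{l,\pm}(L_l^\pm)^*TL_l^\pm+\partial(-\ve\log\det S),
\]
where the last function is $+\infty$ unless $S$ is positive definite. If $c\in\operatorname{int}\dom T$ and $t>0$ is small, then $(c,t\,Id)$ is interior to the domain of each term. The sum is thus maximally monotone. Its domain is bounded, so it has a zero. Let $W$ be the matrix with columns $(w_l^+-w_l^-)/2$. The two components of the zero condition say that the $w_l^\pm$ sum to $0$ and that $W$ has symmetric part $\ve S^{-1}$. This is \eqref{sys}, with $W=\ve S^{-1}+K$.

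(a) Put $q_l^\pm=\pm\inner{w_l^\pm}{Se_l}$ and $m_l^\pm=\inner{w-w_l^\pm}{x-c\mp Se_l}\ge0$. Then
\[
\sum_{l,\pm}q_l^\pm=2\tr(SW)=2d\ve,\qquad\sum_{l,\pm}m_l^\pm=2d(q+\ve).
\]
Hence $q\ge-\ve$, and in particular $q_l^\pm+\ve\ge0$. Furthermore,
\[
2\inner{Sw+W^\top(x-c)}{e_l}=m_l^--m_l^++(q_l^++\ve)-(q_l^-+\ve).
\]
The absolute values of these numbers sum to at most $2d(q+\ve)+4d\ve$, which proves (a).

(b) Add the monotonicity inequalities between corresponding points of the two solutions. This gives $\tr[(\ve S^{-1}-\ve'S'^{-1})(S-S')]\ge0$. Therefore $\ve'\tr(S'^{-1}S)\le d(\ve+\ve')$, and $S\preceq2dS'$. Next, apply (a) for the primed solution at the $2d$ pairs $(c\pm Se_l,w_l^\pm)$ and average. We get
\[
\|(\ve'S'^{-1}-K')(c-c')\|\le d(\ve+3\ve')\le4d\ve'.
\]
Since $\|c-c'\|\le\Delta$, the inner product with $c-c'$ yields $\inner{S'^{-1}(c-c')}{c-c'}\le4d\Delta$. This is equivalent to the second claim.

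(c) Apply (a) at $(c\pm Se_l,w_l^\pm)$ and subtract, to obtain
\[
2\|(SW+W^\top S)e_l\|\le d(q_l^++q_l^-+6\ve).
\]
As $SW+W^\top S=2\ve\,Id+SK-KS$, summation over $l$ gives $\|SK-KS\|\le6d^2\ve$. In an orthonormal eigenbasis of $S$, with eigenvalues $s_j$, we thus have $|s_j-s_k|\,|K_{jk}|\le6d^2\ve$. Define $\Omega_{jk}=2K_{jk}/(s_j+s_k)$ if $s_j,s_k>2\sigma$, and $\Omega_{jk}=0$ otherwise. Whenever $s_j>2\sigma$, we have $|K_{jk}/s_j-\Omega_{jk}|\le3d^2\ve/\sigma^2$ for every $k$. Dividing the $j$-th coordinate in (a) by $s_j$ now gives
\[
\big|w_j-(\Omega(x-c))_j\big|\le\frac{d(q+3\ve)}{2\sigma}+\frac{(1+3d^3)\Delta\,\ve}{\sigma^2}.
\]
The claim follows because $2\ve\le q+3\ve$.
\end{proof}

We can now state the main result.

\begin{theorem}\label{normal}
Assume $(P)$ and consider a bounded run of \textbf{Algorithm 1} for \textbf{Problem 1}. Then \eqref{form} holds for some $\bar x\in\R^d$, $0\le m\le d/2$, nonzero vectors $v_j\in\Cx^d$ and positive semialgebraic functions $\omega_j$, whose exponents $r_j\in\mathbb Q$ satisfy
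\[
(\lambda_n\beta_n^{-r_j})_{n\ge0}\in\ell^2\setminus\ell^1\qquad(j=1,\dots,m).
\]
If $(H_0)$ holds, then $\bar x\in\zer(A+D+N_C)$.
\end{theorem}

\begin{proof}
There are five steps:
\begin{enumerate}
\item[(a)] reduction to operators covered by Lemma \ref{lin};
\item[(b)] construction of an affine subspace $c_\infty+V$;
\item[(c)] expansion of the component of $x_n-c_\infty$ in $V$;
\item[(d)] convergence to $0$ of the component in $V^\perp$;
\item[(e)] identification of $\bar x$.
\end{enumerate}

\noindent(a) Let $\mathbb B$ be a closed ball containing all $y_n$ in its interior, and let $\Delta$ be its diameter. The operators $\widetilde T_\beta=T_\beta+N_{\mathbb B}$ are maximally monotone with a common bounded domain, and $\xi_n\in\widetilde T_{\beta_n}y_n$. Apply Lemma \ref{track} with $w_n=0$ to a semialgebraic selection of their zeros. This proves \eqref{l2}.

Let $c(\beta)$ and $Q(\beta)$ be bounded and semialgebraic, with $Q$ a symmetric matrix. Here and below, a subscript $n$ on a function of $\beta$ means evaluation at $\beta_n$. For $\Phi_n=\inner{Q_n(x_n-c_n)}{x_n-c_n}$ we claim that
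\begin{equation}\label{tele}
\big(\Phi_{n+1}-\Phi_n+2\lambda_n\inner{Q_n\xi_n}{y_n-c_n}\big)_n\in\ell^1.
\end{equation}
Indeed, by \eqref{bv} we may replace $Q_{n+1},c_{n+1}$ by $Q_n,c_n$ at a summable cost. The expression then equals $\inner{Q_n(x_{n+1}-y_n)}{x_{n+1}-y_n}-\inner{Q_n(x_n-y_n)}{x_n-y_n}$, which is summable by \eqref{l2}. In particular, $\sum\lambda_n\inner{Q_n\xi_n}{y_n-c_n}$ has bounded partial sums.

After a translation, the affine hull $E$ of the common domain is a linear subspace. By maximality, the values of $\widetilde T_\beta$ are invariant under addition of $E^\perp$, and their projections onto $E$ define a maximally monotone operator on $E$. Projecting $x_n$ and $\xi_n$ onto $E$ preserves \eqref{rec}, \eqref{l2} and hence \eqref{tele}. It changes $x_n$ by $o(1)$, because $y_n\in E$. The case $E=\{0\}$ is immediate. In (b)--(d) we may therefore assume that the common domain has nonempty interior.

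\medskip
\noindent(b) By Lemma \ref{lin} and (S2), choose a solution of \eqref{sys} for $\widetilde T_\beta$ that is semialgebraic in $(\beta,\ve)$. The maps $c(\beta,\ve)$ and $S(\beta,\ve)$ are bounded. We extend them to $\ve=0$ by their limits as $\ve\downarrow0$, which exist by (S3). The bound $q\ge-\ve$ and Lemma \ref{lin}(b) pass to this limit.

Lemma \ref{lin}(c) also holds at $\ve=0$. To see this, fix $\beta$. A spectral gap of $S(\beta,0)$ persists for small $\ve>0$, and the corresponding projectors converge. The inequality in Lemma \ref{lin}(c), used at $d+1$ affinely independent points of the domain, shows that the matrices $\Omega$ stay bounded as $\ve\downarrow0$. Any cluster point has the required properties.

Call a nonnegative semialgebraic function $\epsilon(\beta)$ \emph{summable} if $\sum\lambda_n\epsilon(\beta_n)<+\infty$. The zero function is an example. Choose a summable $\epsilon^0$ for which
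\[
V=\operatorname{ran}\lim_{\beta\to+\infty}S(\beta,\epsilon^0(\beta))
\]
has the largest possible dimension, and put $c_\infty=\lim_{\beta\to+\infty}c(\beta,\epsilon^0(\beta))$. Let $P_\perp$ be the orthogonal projector onto $V^\perp$, and define
\[
f(\beta,\ve)=\|P_\perp S(\beta,\ve)P_\perp\|+\|P_\perp(c(\beta,\ve)-c_\infty)\|.
\]
Suppose that $\epsilon\ge\epsilon^0$ is summable. By Lemma \ref{lin}(b), the range of $\lim S(\beta,\epsilon(\beta))$ contains both $V$ and $\lim c(\beta,\epsilon(\beta))-c_\infty$. This range equals $V$ by the choice of $\epsilon^0$. Consequently,
\begin{equation}\label{small}
f(\beta,\epsilon(\beta))\to0\qquad\text{for every summable }\epsilon\ge\epsilon^0.
\end{equation}

\noindent(c) In this step $c$ and $S$ are evaluated along $\ve=\epsilon^0(\beta)$. Put $q_n=\inner{\xi_n}{y_n-c_n}\ge-\epsilon^0_n$. By \eqref{tele} with $Q=Id$ and Lemma \ref{sum}, we have $\sum\lambda_n|q_n|<+\infty$, and $\|x_n-c_\infty\|$ converges.

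Take $\sigma>0$ such that all nonzero eigenvalues of $\lim S$ exceed $3\sigma$. For large $\beta$, Lemma \ref{lin}(c) and (S2) give semialgebraic maps $\Pi(\beta)$ and $\Omega(\beta)$ such that $\Pi(\beta)\to Id-P_\perp$ and
\begin{equation}\label{linear}
\sum_n\lambda_n\|\Pi_n\xi_n-\Omega_n(y_n-c_n)\|<+\infty.
\end{equation}
Choose a semialgebraic orthonormal basis $p_j(\beta)$ of the complexified range of $\Pi(\beta)$ with $\Omega p_j=-\ii\omega_jp_j$ and $\omega_j$ real. We require that the vectors with $\omega_j\neq0$ come in conjugate pairs. Each $p_j$ converges, and each $\omega_j$ has constant sign for large $\beta$.

Fix $j$ and omit it from the notation. Let $\phi_n=p_n^*(x_n-c_n)$ and $\psi_n=p_n^*(y_n-c_n)$. By \eqref{bv}, \eqref{rec} and \eqref{linear},
\begin{equation}\label{mode}
\phi_{n+1}=\phi_n+\ii\lambda_n\omega_n\psi_n+\varrho_n,\qquad(\varrho_n)\in\ell^1.
\end{equation}
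By \eqref{bv} and \eqref{l2}, the sequences $(\phi_n-\psi_n)$ and $(\phi_{n+1}-\phi_n)$ lie in $\ell^2$. Hence so does $(\lambda_n\omega_n\psi_n)$. Since
\[
\re(\bar\phi_n\,\ii\lambda_n\omega_n\psi_n)=\re\big((\bar\phi_n-\bar\psi_n)\,\ii\lambda_n\omega_n\psi_n\big),
\]
the increments of $|\phi_n|^2$ are summable, and $|\phi_n|$ converges.

If $(\lambda_n\omega_n)\notin\ell^2$, then $\liminf|\psi_n|=0$, so $\phi_n\to0$. If $(\lambda_n\omega_n)\in\ell^2$, then \eqref{mode} shows that $\phi_{n+1}-e^{\ii\lambda_n\omega_n}\phi_n$ is summable. In this case $e^{-\ii\theta_n}\phi_n$ converges, where $\theta_n=\sum_{k<n}\lambda_k\omega_k$ and $\omega$ is extended by a constant to small $\beta$. If even $(\lambda_n\omega_n)\in\ell^1$, then $\phi_n$ itself converges.

Now sum over $j$, collect the convergent terms and combine conjugate pairs. This shows that $(Id-P_\perp)(x_n-c_\infty)$ has an expansion of the asserted form. Its norm converges, because every $|\phi_n|$ does. Therefore $\ell=\lim\|P_\perp(x_n-c_\infty)\|$ exists.

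\medskip
\noindent(d) We prove that $\ell=0$. Fix $\delta>0$ and consider the semialgebraic function
\[
\epsilon^1(\beta)=\inf\big(\{1\}\cup U_\beta\big),\qquad U_\beta=\{\ve\ge\epsilon^0(\beta):f(\beta,\ve)\ge\delta\}.
\]
Suppose that $\epsilon^1$ is summable. Then $\epsilon^1\to0$, so $U_\beta$ meets $[\epsilon^1(\beta),2\epsilon^1(\beta)]$ for large $\beta$. When $\epsilon^1(\beta)=0$, this uses the continuity of $f(\beta,\cdot)$ at $0$. A semialgebraic selection from these intersections contradicts \eqref{small}. Thus $\epsilon=\epsilon^1/2$ is not summable. By (S3), we have $\epsilon^0<\epsilon<\epsilon^1$ for large $\beta$, and so $f(\beta,\epsilon(\beta))<\delta$.

Evaluate $c$, $S$ and $K$ along this function $\epsilon$, and put $h_n=y_n-c_n$, so that $\|h_n\|\le\Delta$. Taking the inner product with $h_n$ in Lemma \ref{lin}(a) eliminates $K_n$ and gives
\[
\epsilon_n\inner{S_n^{-1}h_n}{h_n}\le3d\Delta\,\epsilon_n+\inner{(d\Delta\,Id-S_n)\xi_n}{h_n}.
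\]
Multiply by $\lambda_n$ and sum. The last term contributes bounded partial sums by \eqref{tele}, whereas $\sum\lambda_n\epsilon_n=+\infty$. Hence $\liminf\inner{S_n^{-1}h_n}{h_n}\le3d\Delta$. As
\[
\|P_\perp h_n\|^2\le\|P_\perp S_nP_\perp\|\inner{S_n^{-1}h_n}{h_n}
\]
and $x_n-y_n\to0$, we obtain $\ell\le\delta+\sqrt{3d\Delta\delta}$. Letting $\delta\downarrow0$ completes the proof of \eqref{form}.

\medskip
\noindent(e) We return to the original space and assume $(H_0)$. Let $r=\max\{0,r_1,\dots,r_m\}$. Then $\gamma_n=\beta_n^{-r}$ is a nonincreasing weight. By \eqref{form} and Lemma \ref{means}(b), the $\gamma$-means of $(x_n)$ and of $(y_n)$ converge to $\bar x$.

Let $(u,w)\in\Gr(A+D+N_C)$, and put $u_n=J_{T_{\beta_n}}(u+w)$ and $w_n=u+w-u_n$. Lemma \ref{graph} gives $(u_n,w_n)\to(u,w)$. By monotonicity,
\[
\sum_{k\le n}\lambda_k\gamma_k\inner{w_k}{y_k-u_k}\le\sum_{k\le n}\lambda_k\gamma_k\inner{\xi_k}{y_k-u_k}.
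\]
The right-hand side is bounded, by \eqref{tele} and summation by parts. Dividing by $\sum_{k\le n}\lambda_k\gamma_k$ yields $\inner w{\bar x-u}\le0$. Since $A+D+N_C$ is maximally monotone, $\bar x\in Z$.
\end{proof}

\section{Exact conditions on the parameters}\label{exact}

Fix $\eta$, $\mu$ and sequences satisfying $(P)$, and define
\[
\mathcal R=\big\{r\in\mathbb Q:\ r\ge0,\ (\lambda_n\beta_n^{-r})\in\ell^2\setminus\ell^1\big\}.
\]
We call an instance of \textbf{Problem 1} \emph{regular} if $(H_0)$ holds and $Z$ is nonempty and bounded. Every instance with $A=0$ and $C$ bounded is regular. The next result is a converse to Theorem \ref{normal}.

\begin{theorem}\label{example}
For every $r\in\mathcal R$ there is a regular instance on $\Cx$ or on $\Cx^2\times\R$, viewed as a real space, with a run whose first complex coordinate is
\[
\zeta_\infty\exp\Big(\ii\sum_{k<n}\lambda_k\omega(\beta_k)\Big)+o(1).
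\]
Here $\zeta_\infty\neq0$, and $\omega$ is a positive semialgebraic function with exponent $r$.
\end{theorem}

\begin{proof}
We take $A=0$. First let $r>0$, and write $r=p/q$ with integers $p\ge5$ and $q\ge2$.

\medskip
\noindent(a) \emph{The operators.} For $x=(v,s)$ with $v=(v_1,v_2)\in\Cx^2$, put $g=v_2-sv_1$ and $\Theta(x)=\frac12(1+|v_1|^2)|g|^2$. For $k\ge5$ and $s>0$, let
\[
G_k^\pm(x)=(\pm\ii H_k(s)v,\,0)+s^k\nabla\Theta(x),\qquad
H_k(s)=s^{k-1}\begin{pmatrix}-\frac{2(k-1)}ks&1\\1&0\end{pmatrix}.
\]
Set $G_k^\pm=0$ for $s\le0$. These maps are semialgebraic and of class $C^1$.

Fix a direction $h=(h_1,h_2,\varsigma)$, and denote derivatives in this direction by dots. Then $\dot g=h_2-sh_1-\varsigma v_1$ and $\ddot g=-2\varsigma h_1$. Put $N=(|\dot g|^2+|g|^2|h_1|^2)^{1/2}$. Near the origin, where $|v_1|\le\frac14$, we have $\dot\Theta=O(N)$ and
\[
\ddot\Theta=|h_1|^2|g|^2+4\re(\bar v_1h_1)\re(\bar g\dot g)+(1+|v_1|^2)\big(|\dot g|^2+\re(\bar g\ddot g)\big)\ge\tfrac12N^2-3N|\varsigma|.
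\]
The matrix $\ii H_k$ is skew-Hermitian, and
\[
(\bar h_1,\bar h_2)H_k'(s)v=(k-1)s^{k-2}\big(\bar h_1g+\overline{\dot g}\,v_1+\varsigma|v_1|^2\big).
\]
The last term in the bracket is real, so it contributes nothing to the real part after multiplication by $\ii$. For $s>0$ near the origin, it follows that
\begin{equation}\label{jac}
\inner{\dot G_k^\pm}h\ge\tfrac12s^kN^2-O(s^{k-2})N|\varsigma|\ge-O(s^{k-4})\,\varsigma^2.
\end{equation}
Let $\kappa_k=(k-2)/k$, $t(s)=(1+\kappa_ps^2)/(1+\kappa_{p+q}s^2)$ and $s_+=\max\{s,0\}$. Define
\[
D_0(x)=G_p^-(x)+(0,0,s-1),\qquad B_0(x)=G_{p+q}^+(x)+\Big(0,0,\frac{(1-s)s_+^q}{t(s)}\Big).
\]
The added scalar functions have derivatives $1$ and $(q+o(1))s_+^{q-1}$. These dominate the error terms $O(s^{p-4})$ and $O(s^{p+q-4})$ in \eqref{jac}. Hence $D_0$ and $B_0$ are monotone on some ball $\|x\|\le3\rho$.

Put $\chi(x)=\min\{1,(3-\|x\|/\rho)_+\}$, and let $P_\rho$ be the projection onto the ball $\|x\|\le\rho$. Replace each $F\in\{D_0,B_0\}$ by $\chi F+L(Id-P_\rho)$, where $L$ exceeds twice the Lipschitz constant of $\chi F$. On $\|x\|<2\rho$ this is a sum of monotone maps. On $\|x\|>2\rho$ the Jacobian of $Id-P_\rho$ is at least $\frac12Id$. The new maps are thus Lipschitz with monotone Jacobians almost everywhere, and so they are monotone. They are semialgebraic and unchanged on $\|x\|\le\rho$. The set $\zer B_0$ is bounded and contains $0$. We take $D=\delta^2D_0$ and $B=\delta B_0$ with a small $\delta>0$.

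\medskip
\noindent(b) \emph{Rotating solutions.} For large $\beta/\delta$, let $s=s(\beta)$ be the small positive root of $t(s)s^{-q}=\beta/\delta$. It is semialgebraic and decreases to $0$. On $\{g=0\}$ we have $\nabla\Theta=0$, and $H_k(s)(1,s)^\top=s^{k-1}(-\kappa_ks,1)^\top$. Substitution gives, for $|\zeta|\le\rho/2$,
\[
(D+\beta B)(\zeta,s\zeta,s)=-\ii\,\omega(\beta)\,(\zeta,s\zeta,0),\qquad\omega(\beta)=\delta^2s^p\,\frac{\kappa_{p+q}-\kappa_p}{1+\kappa_{p+q}s^2}.
\]
The function $\omega$ is positive with exponent $p/q=r$. For small $\delta$, these formulas hold for all $\beta\ge\beta_0$, and $\omega(\beta)=O(\delta^2\beta^{-r})$ uniformly.

\medskip
\noindent(c) \emph{The run.} For small $\delta$, the maps $D$ and $B$ have Lipschitz constants at most $\eta^{-1}$ and $\mu^{-1}$, and every $\lambda_nF_n$ is $\frac14$-Lipschitz. Let $\theta_n=\sum_{k<n}\lambda_k\omega_k$ and
\[
u_n(\zeta)=(\zeta e^{\ii\theta_n},\,s_n\zeta e^{\ii\theta_n},\,s_n),\qquad w_n=F_n(u_n(\zeta)).
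\]
Then $\|w_n\|=O(\omega_n)$ and $\|u_{n+1}-u_n+\lambda_nw_n\|=O(\lambda_n^2\omega_n^2+s_n-s_{n+1})$. Since $r\in\mathcal R$, Lemma \ref{track} applies with $n_0=0$, and $\Sigma_1,\Sigma_2\to0$ as $\delta\to0$.

Start at $x_0=y_{-1}=u_0(\rho/2)$, with $\delta$ so small that $\|x_n-u_n(\rho/2)\|\le\rho/4$ for all $n$. Let $x_n^{(1)}$ be the first complex coordinate. For every $|\zeta|\le\rho/2$, Lemma \ref{track} shows that
\[
\|x_n-u_n(\zeta)\|^2-\|x_n-u_n(0)\|^2=|\zeta|^2-2\re\big(\bar\zeta e^{-\ii\theta_n}x_n^{(1)}\big)+o(1)
\]
converges. Hence $e^{-\ii\theta_n}x_n^{(1)}$ has a limit $\zeta_\infty$, and $|\zeta_\infty|\ge\rho/4$.

For $r=0$, take $Dx=-\ii\delta x$ and $B=\delta(Id-P_\rho)$ on $\Cx$. Step (c) applies with $\omega=\delta$ and $u_n(\zeta)=\zeta e^{\ii\theta_n}$.
\end{proof}

\begin{theorem}\label{iff}
Assume $(P)$.
\begin{enumerate}
\item[(a)] The iterates $(x_n)$ converge for every regular instance and every starting point if and only if $\mathcal R=\emptyset$. This is equivalent to
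\begin{equation}\label{slow}
\sum_n\lambda_n^2\beta_n^{-k}=+\infty\qquad\text{for every }k\ge0.
\end{equation}
\item[(b)] The averages $(z_n)$ converge for every regular instance and every starting point if and only if
\begin{equation}\label{nonres}
\beta_n^r=o(\tau_n)\qquad\text{for every }r\in\mathcal R.
\end{equation}
\end{enumerate}
Under the respective condition, convergence to a point of $Z$ holds for every bounded run of every instance satisfying $(H_0)$.
\end{theorem}

\begin{proof}
Runs of regular instances are bounded by Lemma \ref{graph}. For sufficiency, consider a bounded run under $(H_0)$ and its expansion \eqref{form}. If some $r_j$ is negative, then $(\lambda_n)\in\ell^2$, so $0\in\mathcal R$. Thus $\mathcal R=\emptyset$ forces $m=0$ and $x_n\to\bar x\in Z$. Under \eqref{nonres} we have $\tau_n\omega_j(\beta_n)\to+\infty$ for every $j$; this is automatic when $r_j<0$. Lemma \ref{means}(c) then gives $z_n\to\bar x$.

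For necessity, take $r\in\mathcal R$ and the run from Theorem \ref{example}. Its phase tends to $+\infty$ with increments tending to $0$, so $(x_n)$ diverges. If $r$ violates \eqref{nonres}, then $(z_n)$ diverges by Lemma \ref{means}(c).

Finally, \eqref{slow} clearly implies $\mathcal R=\emptyset$. If \eqref{slow} fails, let $k\ge0$ be the least integer with $(\lambda_n\beta_n^{-k})\in\ell^2$. If $k=0$, then $0\in\mathcal R$. If $k\ge1$, the nonsummable sequence $\lambda_n^2\beta_n^{2-2k}$ is $O(\lambda_n\beta_n^{-k})$, because $(\lambda_n\beta_n)$ is bounded. Hence $k\in\mathcal R$.
\end{proof}

\begin{corollary}\label{power}
Let $\lambda_n=\lambda_0(n+1)^{-a}$ and $\beta_n=\beta_0(n+1)^b$ satisfy $(P)$, so that $0<b\le a\le1$.
\begin{enumerate}
\item[(a)] There is a regular instance on which $(x_n)$ diverges for some starting point.
\item[(b)] The averages $(z_n)$ converge for all runs of all regular instances if and only if $a=1$ or $(1-a)/b$ is irrational.
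\item[(c)] For every run of a regular instance, $\frac1{\log n}\sum_{k\le n}\frac{x_k}{k+1}$ converges to a solution.
\end{enumerate}
In contrast, for $\beta_n=\log(n+2)$ and $\lambda_n=\alpha/\beta_n$ with $0<\alpha<\mu/2$, the iterates converge to a solution on every regular instance.
\end{corollary}

\begin{proof}
Here $\mathcal R=\{r\in\mathbb Q:r\ge0,\ \frac12<a+br\le1\}$, which is nonempty. If $a=1$, then $\mathcal R=\{0\}$ and \eqref{nonres} holds. If $a<1$, then $\tau_n$ has order $n^{1-a}$, so \eqref{nonres} fails exactly when $a+br=1$ for a rational $r$. This proves (a) and (b).

For (c), use the weight $\gamma_n=\beta_n^{-r}$ from step (e) of Theorem \ref{normal}. Since $a+br\le1$, Lemma \ref{means}(a) applies with $\gamma_n'=1/((n+1)\lambda_n)$. The logarithmic parameters satisfy $(P)$ and \eqref{slow}.
\end{proof}

\begin{remark}\
\begin{enumerate}
\item The necessity statements concern the whole class of regular instances. A particular instance can have convergent averages for other parameters, for example when $(H_{fitz})$ holds.
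\item Semialgebraicity is essential in Corollary \ref{power}(b). The construction in Theorem \ref{example} also works for real $p\ge5$. It then gives monotone Lipschitz operators, and Lemmas \ref{means} and \ref{track} still apply. Among such operators, every power law with $a<1$ has a run with divergent averages.
\end{enumerate}
\end{remark}

\section{Minimax problems}\label{minimax}

Consider the linearly constrained problem from \cite[Section 4]{T},
\begin{equation}\label{mm}
\min_{u\in\mathcal X,\ K_1u=b_1}\ \max_{v\in\mathcal Y,\ K_2v=b_2}f(u,v).
\end{equation}
Let $f$ be semialgebraic and convex-concave with a Lipschitz gradient. Let $\mathcal X$ and $\mathcal Y$ be compact, convex and semialgebraic, with relative interiors meeting the respective affine constraints. For $x=(u,v)$ put
\[
A=N_{\mathcal X\times\mathcal Y},\qquad D=(\nabla_1f,-\nabla_2f),\qquad B=\nabla\big(\tfrac12\|K_1u-b_1\|^2+\tfrac12\|K_2v-b_2\|^2\big).
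\]

\begin{corollary}
Under $(P)$, every run of \textbf{Algorithm 1} for these operators has the form \eqref{form}, where $\bar x$ is a saddle point of \eqref{mm}. The averages converge to $\bar x$ under \eqref{nonres}, and the iterates converge to $\bar x$ under \eqref{slow}.
\end{corollary}

\begin{proof}
The relative interior condition gives $A+N_C=N_{(\mathcal X\times\mathcal Y)\cap C}$. Hence $Z$ is the nonempty compact set of saddle points. By Remark \ref{qual}, the instance is regular. Apply Lemma \ref{graph} and Theorems \ref{normal} and \ref{iff}.
\end{proof}

\section{Convex minimization and TV-based image inpainting}\label{convex}

The product space method of \cite[Sections 5 and 6]{T} addresses
\begin{equation}\label{cm}
\min_{x\in C}\Big\{f(x)+\sum_{i=1}^kg_i(L_ix)+h(x)\Big\},\qquad C=\arg\min\Psi.
\end{equation}
All functions are proper, convex and lower semicontinuous, $h$ and $\Psi$ have Lipschitz gradients, and the $L_i$ are linear. The method is \textbf{Algorithm 1} in the variables $(x,w_1,\dots,w_k)$, with
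\[
A=\partial f\times\prod_i\partial g_i^*,\quad D=\Big(\nabla h(x)+\sum_iL_i^*w_i,\,-L_1x,\dots,-L_kx\Big),\quad B=(\nabla\Psi(x),0,\dots,0),
\]
where $g_i^*$ is the Fenchel conjugate of $g_i$.

\begin{corollary}\label{cor:cm}
Assume $(P)$. Let all the functions be semialgebraic, and let $\partial f+N_C$ be maximally monotone. The primal part of every bounded run is a solution of \eqref{cm} plus finitely many rotating terms as in \eqref{form} and a null sequence. Under \eqref{slow} it converges to that solution. If $\dom f$ is bounded and the $g_i$ are Lipschitz continuous, then all runs are bounded.
\end{corollary}

\begin{proof}
The three operators are semialgebraic by (S1), and $(H_0)$ holds by Remark \ref{qual}. The primal part of a solution of the product inclusion solves \eqref{cm}. Theorems \ref{normal} and \ref{iff} give the first two claims. Under the last assumptions $\dom A$ is bounded, so the solution set is nonempty and bounded, and Lemma \ref{graph} applies.
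\end{proof}

In the inpainting model of \cite[Section 7]{T}, $f$ is the indicator function of a box, $g_1\circ L_1$ is the isotropic total variation, $h=0$ and $\Psi$ is quadratic. These data are semialgebraic. The box and $C$ are intersecting polyhedra, so $\partial f+N_C$ is maximally monotone. Thus Corollary \ref{cor:cm} applies to every run whose parameters satisfy $(P)$. The experiment in \cite{T} has $\lambda_n\beta_n/\mu=0.9\cdot2^{-3/4}\approx0.535$, so its steps must be reduced slightly to meet this condition. The non-averaged images then differ from a fixed minimizer by a finite, possibly empty, sum of undamped oscillations and a null sequence. With the logarithmic parameters of Corollary \ref{power}, the non-averaged images converge to a minimizer.

\end{document}
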